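\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\capa}{\mathit{cap}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Frac}{\textsc{Frac}}

\title{Approximating Virtual Cluster Embedding with Replica Selection\\
in Arbitrary Undirected Networks with Multi-Path Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual cluster consists of $n$ virtual machines. Every two of them communicate at rate $b_2$, and each reads at most one replicated data chunk at rate $b_1$. Embedding such a cluster is NP-hard already in shallow trees. In general networks, the best previous guarantee known to us allows polylogarithmic congestion, even without chunks.

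We consider arbitrary undirected networks in which the traffic between machines may be split over several paths. For every fixed $\eps>0$, we give a randomized polynomial-time algorithm which, on every feasible instance, loads each link with at most $1+\eps$ times its capacity plus $b_1+nb_2$. The additive term is essentially the traffic of a single machine. The total reserved bandwidth is within an absolute constant factor of the optimum.

Removing the additive term from this guarantee is NP-hard. However, if the total reserved bandwidth is not bounded, the additive term can be traded for a constant factor. This gives a constant-factor approximation of minimum congestion for arbitrary capacities.
\end{abstract}

\section{Introduction}

The running time of a batch-processing job depends on the network as much as on the servers. Its virtual machines first fetch their input from a replicated file system and then exchange intermediate results with one another. A provider who promises predictable performance has to reserve bandwidth for both kinds of traffic~\cite{oktopus}, and therefore has to choose locations, replicas and routes together.

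Fuerst, Pacut and Schmid~\cite{fps} formalized this task and proved it NP-hard in trees of height three, even with two replicas per chunk. Their result raises the question of how much an efficient algorithm must lose. The question is especially difficult beyond trees, because the traffic between machines is quadratic in the placement and there is no hierarchy to support dynamic programming. The known approach replaces the network by a tree and loses a polylogarithmic factor~\cite{blnz}.

\textbf{Our Contributions.} We show that the loss need not depend on the size of the network. Our algorithms are randomized and run in polynomial time. They apply to every undirected network and any number of replicas, assuming that each of the $n$ machines processes at most one chunk and that traffic between machines may be split. Server capacities are respected exactly.

\begin{enumerate}
\item For every fixed $\eps>0$ and every feasible instance, we find an embedding with load at most
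\[
(1+\eps)\,\capa(e)+b_1+nb_2
\]
on every link $e$. Its footprint (total reserved bandwidth) is at most $230$ times that of the best feasible embedding, and at most $2+\eps$ times on trees (Theorem~\ref{thm:main}). When links are large compared with the traffic of one machine, an arbitrarily small fraction of spare bandwidth thus suffices.
\item For arbitrary link capacities, we approximate the minimum congestion within an absolute constant factor, with no guarantee on the footprint (Theorem~\ref{thm:thin}).
\end{enumerate}

Both results rest on an approximation scheme for a nonconvex fractional problem: choose a distribution $x$ from a given polytope so that the product demand $x\otimes x$ can be routed (Theorem~\ref{thm:frac}). Two simple reductions show that, under complexity assumptions, the first result needs an additive term and, in general networks, a footprint factor of at least two (Section~\ref{sec:limits}).

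\section{Model}

We first explain how our setting relates to that of~\cite{fps}, and then define it.

\subsection{Background and Practical Motivation}

In~\cite{fps} the datacenter is a tree, because multi-path routing lets one merge the parallel links of a fat-tree. Flat datacenter networks~\cite{rng} have no such hierarchy, and even a fat-tree loses its symmetry once links fail or other tenants hold uneven reservations. We therefore keep multi-path routing and allow any topology. On a tree all routes are unique, so splitting makes no difference there.

\subsection{Fundamental Parts}

\textbf{\emph{The Substrate Network.}} The substrate is a connected undirected graph $G=(V,E)$ with $N\ge2$ vertices. A link $e$ has a capacity $\capa(e)>0$ and a length $\ell(e)>0$, and $\dist$ denotes distance under $\ell$. Each vertex has a nonnegative integer number of \emph{slots} for virtual machines. A switch has none.

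\textbf{\emph{The Input Data.}} There are $\tau$ chunk types. Each has replicas at a given nonempty set of vertices.

\textbf{\emph{The Virtual Network.}} There are $n\ge\tau$ virtual machines, called \emph{nodes}. An \emph{embedding} puts the nodes into distinct slots and matches the chunk types to distinct nodes. For each chunk type it selects a replica and reserves bandwidth $b_1$ on a single path from that replica to the matched node. For each unordered pair of nodes, matched or idle, it reserves a flow of value $b_2$ between their locations. These flows form the \emph{inter-connect}.

We assume $n\ge 2$ and $b_1,b_2>0$. If $b_1=0$ the chunks can be ignored, and if $b_2=0$ or $n=1$ the problem is a minimum-cost flow problem.

\subsection{Optimization Objective}

The \emph{load} of a link is the total bandwidth reserved on it, in both directions. The \emph{congestion} of an embedding is the largest ratio of load to capacity, and the embedding is \emph{feasible} if this ratio is at most one. Its \emph{footprint} is $\sum_e\ell(e)\,\mathrm{load}(e)$. An instance is feasible if it has a feasible embedding, and $\OPT$ is then the least footprint of such an embedding.

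\subsection{Fractional problem}

A \emph{demand} is a nonnegative function $z$ on $V\times V$. A \emph{routing} of $z$ sends $z(u,v)$ units of flow from $u$ to $v$ for all $u,v$. Its \emph{cost} is $\ell\cdot\mathrm{load}$. For a distribution $x$ on $V$, let $(x\otimes x)(u,v)=x(u)x(v)$. If each vertex $v$ hosts $nx(v)$ nodes, the inter-connect is the demand
\[
\kappa\,(x\otimes x),\qquad\text{where }\kappa=b_2n^2/2 .
\]

An instance of $\Frac$ consists of $G$, capacities $c>0$, lengths $\ell\ge0$, and a polytope $\PP$ of pairs $(x,g)$, where $x$ is a distribution on $V$ and $0\le g\le c$. The polytope is given by explicit linear inequalities, possibly with auxiliary variables. The vector $g$ stands for the bandwidth left to the inter-connect. The instance is \emph{feasible} if, for some $(\pi,g^*)\in\PP$, the demand $\pi\otimes\pi$ has a routing with load at most $g^*$ and cost at most $1$.

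A \emph{price} is a triple $(d,w,\lambda)$, where $d$ is a semimetric on $V$, $w\in\mathbb{R}^E_{\ge0}$, $\lambda\ge0$, and
\[
c\cdot w+\lambda=1,\qquad d(u,v)\le w(uv)+\lambda\ell(uv)\quad\text{for all }uv\in E .
\]
Prices form a polytope of polynomial description. By the usual duality for multicommodity flows (see, e.g.,~\cite{lr}), a demand $z$ has a routing with load at most $g$ and cost at most $L$ if and only if
\begin{equation}\label{eq:dual}
\sum_{u,v}z(u,v)\,d(u,v)\le g\cdot w+L\lambda\qquad\text{for every price.}
\end{equation}
For vectors $x,x'$ we write $d(x,x')=\sum_{u,v}x(u)x'(v)d(u,v)$, and we identify a vertex $v$ with its point mass $\mathbf 1_v$. This bilinear form satisfies the triangle inequality on distributions. Finally, $p|_S$ denotes the distribution $p$ conditioned on $S$.

\section{Approximation of the fractional problem}\label{sec:frac}

The algorithm maintains an estimate $p$ of the unknown solution $\pi$ and linearizes the problem near $p$. If the linearized problem has no solution near $p$, duality yields a price. From this price we guess a bounded function whose means under $p$ and $\pi$ differ, and we use it to improve $p$. There can be only $O_\eps(\log N)$ improvements.

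Such a function is determined by two vertices, so blind guessing would take quasi-polynomial time. The main observation is that the price indicates where to guess. The unknown routing respects the capacities. Hence, if its paths have noticeable $w$-length, an edge drawn with probability proportional to $c(e)w(e)$ has a constant chance of lying near the start of a typical path.

This says nothing when the unknown paths have almost no $w$-length. For that case we keep a second distribution $\sigma$, which locates $\pi$ at a higher cost. Each use of $\sigma$ is paid for by a proportional improvement of $p$.

\medskip
\textbf{Construction.} Assume that $1/\eps$ is a positive integer, and put
\[
C=2^{35},\qquad \eta=\frac{\eps}{16C},\qquad \delta=\frac{\eps}{40},\qquad\gamma=\frac{\eta^2}{64}.
\]
For $y\in\mathbb{R}_{\ge0}^E$, let $\sigma_y$ be the law of a random endpoint of an edge drawn with probability proportional to $c(e)y(e)$. If $y=0$, let $\sigma_y$ be uniform.

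The state is a triple $(p,\sigma,s)$. Initially $p$ and $\sigma$ are uniform on $V$, and $s$ is the least number of the form $2^{2^j}$ that is at least $\max\{N,256\}$. We change $p$ in two ways, each followed by normalization.
\begin{itemize}
\item To \emph{tilt} $p$ by $\phi:V\to[-1,1]$, round the values of $\phi$ toward zero to multiples of $\eta/8$, and multiply each $p(v)$ by $1+\eta\phi(v)/8$.
\item To \emph{boost} $p$ on $S\subseteq V$, multiply $p(v)$ by $s$ for each $v\in S$.
\end{itemize}
The algorithm works in \emph{phases}, each with the following steps.
\begin{enumerate}
\item Let $T=s^4/2^{35}$. Compute the lengths $y$ that the Saturation Lemma (Lemma~\ref{lem:sat}) gives for $p$ and $T$. If $s>256$, then with probability $1/2$ replace $(\sigma,s)$ by $(\sigma_y,\sqrt s)$ and end the phase.
\item Draw a vertex from $(\sigma+\sigma_y)/2$. Let $B$ be the closed ball of radius $43$ around it under the lengths $y+\ell$. If $p(B)\le1/s$, boost $p$ on $B$ and end the phase.
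\item Put $p_0=p$, $q=p_0|_B$ and $\rho=2^{42}/s$. Perform $\log_2 s$ rounds.
\end{enumerate}
A \emph{round} has three steps. The two searches use the Separation Lemma (Lemma~\ref{lem:sep}).
\begin{enumerate}[(a)]
\item Search for a distribution $\hat p$ with $\|\hat p-p\|_1\le\eta/2$ and $d(\hat p,q)\le C$ for every price.
\item If $\hat p$ is found, search for $(x,g)\in\PP$ with $\|x-\hat p\|_1\le\eta$ and
\begin{equation}\label{eq:lin}
2d(x,\hat p)-d(\hat p,\hat p)\le g\cdot w+\eps/2+220\lambda\qquad\text{for every price.}
\end{equation}
If it is found, output $(x,g)$ and stop.
\item The search that failed returns a price $(d,w,\lambda)$ and a function $\phi:V\to[-1,1]$. Let $u_0$ be a vertex minimizing $\Ex_{v\sim q}(d(u_0,v)-100\lambda)^+$, and let
\[
H=\{v: d(u_0,v)\le100\lambda+\rho\}.
\]
Make one of three moves, chosen uniformly at random.
\begin{itemize}
\item[M1.] Tilt $p$ by $\phi$.
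\item[M2.] Reset $p$ to $p_0$, boost it on $B\setminus H$, and end the phase.
\item[M3.] If $\hat p$ was found, independently draw $u$ from $\hat p$ and $v'$ from $\nu=(\mathbf 1_{u_0}+\sigma+\sigma_w)/3$. If $d(u,v')>0$, tilt $p$ by $\bigl(d(\cdot,u)-d(\cdot,v')\bigr)/d(u,v')$.
\end{itemize}
\end{enumerate}
The function in M3 takes values in $[-1,1]$ by the triangle inequality.

\medskip
\textbf{Proof of correctness.} We first check that an output is correct whatever the random choices were.

\begin{lemma}\label{lem:sound}
If the algorithm outputs $(x,g)$, then $x\otimes x$ has a routing with load at most $g+\eps c$ and cost at most $221$.
\end{lemma}
\begin{proof}
Fix a price. We have $d(\hat p,\hat p)\le2d(\hat p,q)\le2C$ and $g\cdot w+220\lambda\le220$. So \eqref{eq:lin} gives $d(x,\hat p)\le C+111$, and hence $d(x,q)\le3C$. Put $z=x-\hat p$. Since $d(u,v)\le d(u,q)+d(v,q)$,
\[
d(z,z)\le2\|z\|_1\sum_u|z(u)|\,d(u,q)\le2\eta\,\bigl(d(x,q)+d(\hat p,q)\bigr)\le8\eta C=\eps/2 .
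\]
Therefore
\[
d(x,x)=2d(x,\hat p)-d(\hat p,\hat p)+d(z,z)\le g\cdot w+\eps+220\lambda=(g+\eps c)\cdot w+(220+\eps)\lambda,
\]
and \eqref{eq:dual} applies.
\end{proof}

It remains to bound the probability of an output. Fix a feasible solution $(\pi,g^*)$ and view its routing as a random simple path $P$. The two ends of $P$ are independent with law $\pi$. Also $\Pr[e\in P]\le c(e)$ and $\Ex\,\ell(P)\le1$. For every price,
\begin{equation}\label{eq:pi}
d(\pi,\pi)\le g^*\cdot w+\lambda\le1 .
\end{equation}
We measure the error of $p$ by $\KL(p)=\sum_v\pi(v)\ln(\pi(v)/p(v))\ge0$. A tilt is \emph{good} if $\phi\cdot(\pi-p)\ge\eta/2$. A boost is \emph{good} if $\pi(S)\ge1/4$ and $p(S)\le1/s$.

\begin{lemma}\label{lem:update}
A good tilt lowers $\KL(p)$ by at least $\gamma$. A good boost lowers it by at least $(\ln s)/8$.
\end{lemma}
\begin{proof}
Let $t=\eta/8$. After rounding, $\phi\cdot(\pi-p)\ge\eta/4$. The tilt lowers $\KL(p)$ by
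\[
\Ex_\pi\ln(1+t\phi)-\ln(1+t\,\phi\cdot p)\ge t\,\phi\cdot(\pi-p)-t^2\ge\gamma .
\]
In a good boost the normalizing factor is at most $2$. The decrease is at least $(\ln s)/4-\ln2\ge(\ln s)/8$, because $s\ge256$.
\end{proof}

Call $\sigma$ an \emph{$M$-guide} if there is a random walk $Q$ in $G$ (by which we mean any distribution over walks) with these properties:
\begin{itemize}
\item its first vertex has law $\pi$, and the law of its last vertex is pointwise at most $M\sigma$;
\item it traverses each edge $e$ at most $8c(e)$ times in expectation, and $\Ex\,\ell(Q)\le8$.
\end{itemize}
A state is \emph{valid} if $\sigma$ is an $s^8$-guide. The initial state is valid, as witnessed by a walk without edges.

\begin{lemma}\label{lem:round}
There is $\beta=\Omega(\eps^9)$ with the following property. Suppose that a phase starts in a valid state and reaches Step~3 with $\pi(B)\ge1/2$. Then each of its rounds, whatever happened in the earlier ones, produces an output, a good tilt or a good boost with probability at least $\beta$.
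\end{lemma}
\begin{proof}
Suppose that the round reaches (c).

\emph{The set $H$.} Any two vertices of $B$ are within distance $86$ under $y+\ell$, and $p_0(B)>1/s$. By the Saturation Lemma, $q\otimes q$ can be routed on paths of $\ell$-length at most $100$ with load at most $100s^2c/T\le(\rho/s)c$. A path $R$ of this routing from $u$ to $v$ satisfies $d(u,v)\le w(R)+100\lambda$. Averaging over the routing and using the choice of $u_0$, we get
\[
\Ex_{v\sim q}\bigl(d(u_0,v)-100\lambda\bigr)^+\le\rho/s .
\]
By Markov's inequality, $p_0(B\setminus H)\le q(V\setminus H)\le1/s$. So if $\pi(H)<1/4$, move M2 is a good boost.

From now on assume $\pi(H)\ge1/4$. Then $\pi|_H\le4\pi$. Using \eqref{eq:pi} and $\rho\le2^{34}$,
\[
d(\pi,q)\le d(\pi,\pi|_H)+d(\pi|_H,u_0)+d(u_0,q)\le4+(100+\rho)+(100+\rho/s)\le C .
\]

\emph{The function $\phi$.} If search (a) failed, the Separation Lemma applied to the point $\pi$ now gives $\phi\cdot(\pi-p)>\eta/2$, so M1 is good. Otherwise search (b) failed. If $\phi\cdot(\pi-\hat p)>\eta$, then M1 is good again, since $\|\hat p-p\|_1\le\eta/2$. In the remaining case, $(\pi,g^*)$ violates \eqref{eq:lin} for the returned price. Together with \eqref{eq:pi}, this gives
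\begin{equation}\label{eq:gap}
\Delta:=2d(\pi,\hat p)-d(\hat p,\hat p)-d(\pi,\pi)>\eps/2+219\lambda .
\end{equation}
We show that M3 then has a good chance of success.

\emph{A substitute for sampling from $\pi$.} Put $M=3(2^{42}/\delta)^8$. We claim that there is a random pair $(v,v')$ such that $v$ has law $\pi$, the law of $v'$ is at most $M\nu$, and
\begin{equation}\label{eq:couple}
\Ex\,d(v,v')\le2\delta+104\lambda .
\end{equation}
We obtain it by applying the Interruption Lemma (Lemma~\ref{lem:int}), with lengths $w$ and threshold $\delta$, to a walk $Q$ that starts at $v$.

If $\rho>\delta$, let $Q$ be the walk that makes $\sigma$ a guide. Let $v'$ be the vertex where $Q$ is interrupted, or its last vertex if it is not interrupted. Then $\Ex\,d(v,v')\le\delta+8\lambda$. The law of $v'$ is at most $s^8\sigma+(16/\delta)\sigma_w\le M\nu$, because $s<2^{42}/\delta$.

If $\rho\le\delta$, let $Q$ be $P$ conditioned on ending in $H$. Its first vertex still has law $\pi$, and its law is at most four times that of $P$. Let $v'$ be the vertex where $Q$ is interrupted, or $u_0$ if it is not interrupted. Then $d(v,v')\le\delta+\lambda\ell(Q)+100\lambda+\rho$, which gives \eqref{eq:couple}. The law of $v'$ is at most $\mathbf 1_{u_0}+(8/\delta)\sigma_w\le M\nu$. This proves the claim.

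\emph{Move M3.} Define $h(z)=d(\hat p,z)-d(\pi,z)$ for $z\in V$. This function is $2$-Lipschitz with respect to $d$, and $|h|\le d(\hat p,\pi)\le2C$. Let $u\sim\hat p$ be independent of $(v,v')$. Then $\Ex[h(v)-h(u)]=\Delta$. Consider
\[
Z=h(v')-h(u)-\eta\,d(u,v').
\]
By \eqref{eq:gap} and \eqref{eq:couple},
\[
\Ex Z\ge\Delta-(2+\eta)\,\Ex\,d(v,v')-2\eta C\ge\frac\eps2+219\lambda-2.1\Bigl(\frac\eps{20}+104\lambda\Bigr)-\frac\eps8\ge\frac\eps4 .
\]
Since $Z\le4C$, we have $\Pr[Z>0]\ge\eps/(16C)=\eta$. When $v'$ is drawn from $\nu$ instead, as in M3, this probability is at least $\eta/M$.

If $Z>0$, then $d(u,v')>0$ by the Lipschitz property, and the function $\psi$ used in M3 satisfies
\[
\psi\cdot(\pi-\hat p)=\frac{h(v')-h(u)}{d(u,v')}>\eta .
\]
So the tilt is good. In all cases $\beta=\eta/(3M)$ suffices.
\end{proof}

Define the potential $\Phi=\KL(p)+\ln s$, and let $\alpha=9+\log_2(1/\beta)$.

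\begin{lemma}\label{lem:phase}
Consider a phase that starts in a valid state $(p,\sigma,s)$. With probability at least $s^{-\alpha}$, it either produces an output, or ends in a valid state and lowers $\Phi$ by at least $\gamma\ln s$.
\end{lemma}
\begin{proof}
Recall that $c\cdot y\le T$.

\textbf{Case $\Pr[y(P)\ge1]\ge1/4$:} Here $T\ge\Ex\,y(P)\ge1/4$, so $s>256$. We show that $\sigma_y$ is an $s^4$-guide. Let $P'$ be $P$ conditioned on $y(P)\ge1$. Given $P'$, let $P''$ be a fresh copy of $P$ conditioned on ending at the first vertex of $P'$. That vertex has law at most $4\pi$, so the laws of both $P'$ and $P''$ are at most four times that of $P$. The first vertex of $P''$ has law $\pi$.

Follow $P''$ and then $P'$, interrupting $P'$ with lengths $y$ and threshold $1$. The interruption always occurs, at a vertex of law at most $8T\sigma_y\le s^4\sigma_y$. This is the required walk. So with probability $1/2$, Step~1 moves to a valid state and lowers $\Phi$ by $(\ln s)/2$.

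\textbf{Case $\Pr[y(P)\ge1]<1/4$:} Measure distances under $y+\ell$. With probability at least $1/2$ we have both $y(P)<1$ and $\ell(P)\le4$. Hence some ball $B_0$ of radius $5$, with center $v_0$, has $\pi(B_0)\ge1/2$.

Take the walk $Q$ that makes $\sigma$ a guide, and interrupt it with lengths $y$ and threshold $1$. With probability at least $1/2-1/4$, it starts in $B_0$ and has $\ell(Q)\le32$. It then stops within distance $5+1+32=38$ of $v_0$. The law of the stopping vertex is at most $s^8\sigma+16T\sigma_y\le s^8(\sigma+\sigma_y)$. So the vertex drawn in Step~2 lies within distance $38$ of $v_0$ with probability at least $1/(8s^8)$. In that event $B\supseteq B_0$.

If now $p(B)\le1/s$, the boost in Step~2 is good. Otherwise, with probability at least $\beta^{\log_2s}$, every round that is performed succeeds in the sense of Lemma~\ref{lem:round}. The phase then gives an output, or a good boost of $p_0$, or $\log_2s$ good tilts. Lemma~\ref{lem:update} gives the required decrease, and $(\sigma,s)$ is unchanged. Including the coin of Step~1, the probability is at least $\beta^{\log_2s}/(16s^8)\ge s^{-\alpha}$.
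\end{proof}

\begin{theorem}\label{thm:frac}
Let $0<\eps\le1$. Given a feasible instance of $\Frac$, a randomized algorithm finds, with probability at least $1/2$, a pair $(x,g)\in\PP$ and a routing of $x\otimes x$ with load at most $g+\eps c$ and cost at most $221$. Its running time is $N^{O(\eps^{-2}\log(2/\eps))}$ times a polynomial in the input size.
\end{theorem}
\begin{proof}
We claim that, from a valid state with $\Phi<j\gamma$, an output occurs within $j$ phases with probability at least $e^{-\alpha\Phi/\gamma}$. For $j=0$ this is vacuous. For $j>0$, condition on the event of Lemma~\ref{lem:phase}. An output then has probability at least $e^{-\alpha\Phi/\gamma}s^{\alpha}$. This follows by induction if the phase ends in a new state, and from $\Phi\ge\gamma\ln s$ if the phase itself gives an output. Multiplying by $s^{-\alpha}$ proves the claim.

Initially $\Phi\le\ln N+\ln s=O(\log N)$. So a run of $O(\gamma^{-1}\log N)$ phases succeeds with probability $N^{-O(\alpha/\gamma)}$, and we repeat independent runs. Lemma~\ref{lem:sound} guarantees the routing, which we find by linear programming.

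Up to normalization, each $p(v)$ is a product of short rational numbers, one per update. So all linear programs have polynomial bit size. The random choices can be implemented with exponentially small error.
\end{proof}

\section{Approximation of the problem with replicas}\label{sec:emb}

We now express replica selection by the polytope $\PP$ and round the fractional solution.

\medskip
\textbf{Construction.} The \emph{access network} is the following directed network.
\begin{enumerate}
\item \emph{Supply:} A source sends exactly one unit to a new vertex for each chunk type, and exactly $n-\tau$ units to a new vertex for the idle nodes.
\item \emph{Replica Selection:} The vertex of a chunk type has an arc to each location of a replica. The idle vertex has an arc to every vertex of $V$.
\item \emph{Links:} Each link $e$ becomes two opposite arcs of capacity $\lfloor\capa(e)/b_1\rfloor$.
\item \emph{Slots:} Each $v\in V$ has an arc to a sink, whose capacity is the number of slots of $v$.
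\end{enumerate}
For a flow $f$, let $X_f(v)$ be the flow from $v$ to the sink, and let $a_f(e)$ be the total flow on the two arcs of $e$. A feasible embedding defines an integral flow whose access load is $b_1a_f$. Conversely, path decomposition of an integral flow gives a placement $X_f$, replicas, a matching, and access paths with load at most $b_1a_f$.

Given a vertex $o$ and a number $F>0$, put
\[
\Gamma(f)=b_1\,\ell\cdot a_f+nb_2\sum_vX_f(v)\,\dist(o,v).
\]
Our instance of $\Frac$ has capacities $c=\capa/\kappa$, lengths $\kappa\ell/F$, and
\begin{equation}\label{eq:poly}
\PP=\bigl\{(X_f/n,\,g):\ f\text{ is a flow},\ g\ge0,\ \kappa g+b_1a_f\le\capa,\ \Gamma(f)\le2F\bigr\}.
\end{equation}

\textbf{Proof of correctness.} Let $X,Y$ be nonnegative vectors on $V$ of equal total. A \emph{shift} from $X$ to $Y$ is a routing of a demand whose marginals are $X$ and $Y$.

\begin{lemma}\label{lem:detour}
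Let $x,y$ be distributions. Suppose that there is a shift from $nx$ to $ny$ with load $\mu$, and that $\kappa(y\otimes y)$ has a routing with load $\mu'$. Then $\kappa(x\otimes x)$ has a routing with load at most $\mu'+nb_2\mu$.
\end{lemma}
\begin{proof}
Draw two paths of the shift independently and join their last vertices by the given routing. The ends of the resulting walk have law $x\otimes x$. Scaled by $\kappa$, the two outer parts contribute load $2\kappa\mu/n=nb_2\mu$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $0<\eps\le1$, and consider the model of Section~2 (undirected substrate, at most one chunk per node, splittable inter-connect). Given a feasible instance, a randomized polynomial-time algorithm finds, with probability at least $1/2$, an embedding with
\[
\mathrm{load}(e)\le(1+\eps)\,\capa(e)+b_1+nb_2\qquad\text{for all }e\in E
\]
and footprint at most $230\cdot\OPT$. If the substrate is a tree, the footprint is at most $(2+\eps)\,\OPT$.
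\end{theorem}
\begin{proof}
If $\OPT=0$, a single vertex has $n$ slots and a replica of every chunk type, which we check directly. Otherwise $\OPT$ lies between $\min\{b_1,b_2\}\min_e\ell(e)$ and $\ell\cdot\capa$. So polynomially many trials include an $F$ with $\OPT\le F\le(1+\eps/50)\OPT$. We try all these values and all vertices $o$, and return the cheapest embedding found. Every embedding found will satisfy the load bound.

Let an optimal embedding have placement $n\pi$ and flow $f^*$. By averaging, some vertex $o$ has $\dist(o,\pi)\le\dist(\pi,\pi)$. The inter-connect costs at least $\kappa\,\dist(\pi,\pi)$, so $\Gamma(f^*)\le2\,\OPT$. Thus the instance \eqref{eq:poly} is feasible for the right $o$ and $F$.

Theorem~\ref{thm:frac} gives a flow $f$ and a routing of $\kappa(x\otimes x)$, where $x=X_f/n$. This routing has load at most $(1+\eps)\capa-b_1a_f$ and cost at most $221F$. Cancel flow on opposite arcs, so that $f$ uses each link in one direction.

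Replace the sink by a copy of a shortest-path tree of $G$, directed toward $o$. The flow $X_f(v)$ enters this tree at the copy of $v$ and continues to the copy of $o$. By flow integrality, we can round every arc value up or down to obtain an integral flow $\hat f$ with $\Gamma(\hat f)\le\Gamma(f)$. Then $a_{\hat f}\le a_f+1$. Also $|X_{\hat f}(A)-X_f(A)|\le1$ for the set $A$ of vertices below any tree edge.

Consequently the tree carries a shift from $X_{\hat f}$ to $X_f$ with load at most $1$ per link and cost at most $\sum_v(X_{\hat f}(v)+X_f(v))\,\dist(o,v)$. Lemma~\ref{lem:detour} now gives an embedding with the stated loads and with footprint at most
\[
221F+\Gamma(\hat f)+\Gamma(f)\le225F\le230\cdot\OPT .
\]
Finally, shortcut all walks to simple paths. In a tree these are shortest paths, so the triangle inequality through $o$ bounds the footprint by $\Gamma(\hat f)\le2F$.
\end{proof}

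\subsection{Approximation of congestion with thin links}

If some links are much smaller than the traffic of one node, the additive term in Theorem~\ref{thm:main} is too large. The rounding error must then be spread over many links instead of one tree.

\begin{theorem}\label{thm:thin}
There is an absolute constant $K$ with the following property. Given a feasible instance of the model of Section~2, a randomized polynomial-time algorithm finds, with probability at least $1/2$, an embedding of congestion at most $K$. Hence minimum congestion has a randomized constant-factor approximation in this model.
\end{theorem}
\begin{proof}
Guess a vertex $o$ that hosts a node in a feasible embedding. Put $\hat c=\capa/((n-1)b_2)$. Let $W$ be the set of vertices that no cut of $\hat c$-capacity less than $1$ separates from $o$. A cut that separates two nodes separates at least $n-1$ pairs of nodes, so the feasible embedding places all nodes in $W$. Every cut that splits $W$ has $\hat c$-capacity at least $1$. So any demand of total $t$ within $W$ can be routed with load at most $t\hat c$.

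Delete all slots outside $W$. Apply Theorem~\ref{thm:frac} with $\eps=1$ and zero lengths to the polytope \eqref{eq:poly} without the constraint on $\Gamma$. We obtain a flow $f$ such that $\kappa(x\otimes x)$, with $x=X_f/n$, has a routing with load at most $2\capa$.

Let $J=\lceil\log_2N\rceil$. We construct flows $f_J,\dots,f_0$, where the values of $f_j$ are multiples of $2^{-j}$, and write $X_j=X_{f_j}$. Flow integrality gives $f_J$ within $2^{-J}$ of $f$ on every arc. So there is a shift from $X_J$ to $X_f$ with load at most $\hat c$.

\emph{One step.} Let $j\ge1$, $\zeta=2^{-j}$ and $k=\lceil2^{j/3}\rceil$. We construct $f_{j-1}$ and a shift with load $O(2^{-j/3})\,\hat c$ from $X_{j-1}$ to a vector that is at most $(1+4/k)X_j$.

Call an arc \emph{odd} if its value in $f_j$ is an odd multiple of $\zeta$. Every vertex of the access network meets an even number of odd arcs. Ignoring directions, these arcs therefore decompose into simple cycles. Pushing $\zeta$ around each cycle, in either direction, respects the integral bounds and gives a valid choice of $f_{j-1}$.

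The cycles through the sink pair up the set $U\subseteq W$ of vertices whose arc to the sink is odd. Thus $X_{j-1}=X_j+\zeta\chi$, where $\chi$ vanishes outside $U$ and takes opposite values $\pm1$ on each pair. We may choose the sign of each pair freely. If $|U|<2k$, choose any signs and shift $X_{j-1}$ to $X_j$ within the pairs, with load at most $k\zeta\hat c$.

Otherwise, take $Z$ and $m$ from the Grouping Lemma (Lemma~\ref{lem:group}). The Beck--Fiala theorem~\cite{bf} says that, given vectors of $\ell_1$-norm at most $t$, one can find in polynomial time a signed sum of them with $\ell_\infty$-norm at most $2t$. Apply it to the vectors $m(u,\cdot)-m(u',\cdot)$ of the pairs $\{u,u'\}$. This gives signs with
\[
\Bigl|\sum_{u\in U}\chi(u)\,m(u,z)\Bigr|\le4\qquad\text{for all }z\in Z .
\]
Send $\zeta(1+\chi(u))\,m(u,z)$ from each $u\in U$ to each $z\in Z$. This leaves $X_j(u)-\zeta\ge0$ at $u$. The vertex $z$ receives $\zeta\theta_z\sum_um(u,z)$ for some $\theta_z\le\min\{2,1+4/k\}$. It returns $\zeta\theta_zm(u,z)$ to each $u$. The final amount at $u$ is at most $X_j(u)+4\zeta/k\le(1+4/k)X_j(u)$. The load is at most $4\zeta\cdot32k^2\hat c=O(2^{-j/3})\,\hat c$, as required.

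\emph{Composition.} A shift from $X$ can be applied to any vector $Y\le\theta X$ by rescaling it at each origin. Its load and its target then grow by a factor of at most $\theta$. The product $\Lambda=\prod_{j\ge1}(1+4\cdot2^{-j/3})$ is finite, and so is $\sum_j2^{-j/3}$. Composing all our shifts therefore gives a shift with load $O(1)\,\hat c$ from $X_0$ to a vector $ny\le\Lambda X_f$.

The demand $\kappa(y\otimes y)$ can be routed with load at most $2\Lambda^2\capa$. Since $nb_2\hat c\le2\capa$, Lemma~\ref{lem:detour} routes the inter-connect of $X_0$ with congestion $O(1)$. After canceling opposite arcs, the integral flow $f_0$ has access load at most $\capa$. This proves the first statement. For the second, scale all capacities by a guessed power of two.
\end{proof}

\subsection{Limits of approximation}\label{sec:limits}

Neither the additive term nor a constant loss in the footprint can be removed from Theorem~\ref{thm:main}.

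\begin{proposition}
It is NP-hard to distinguish feasible instances from instances in which every embedding has congestion at least $10/9$.
\end{proposition}
\begin{proof}
We reduce from deciding whether a cubic graph with $m$ edges has an independent set of size $k$. The substrate is a star whose center has no slots. Each vertex of the graph becomes a leaf with one slot and link capacity $9$. One further leaf has $3m$ slots and ample capacity. Each edge gives three chunk types, with replicas at its two ends. Put $n=k+3m$, $b_1=1$ and $b_2=9/(n-1)$.

Given an independent set of size $k$, place $k$ nodes on it and the others on the extra leaf. The latter read every chunk from an end that hosts no node. This is feasible.

If there is no such set, every embedding occupies both ends of some edge. One of the three chunks of that edge is processed elsewhere, so one of the two links has load at least $9+1$.
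\end{proof}

Almost-ETH is the hypothesis that \textsc{3-Sat} on $t$ variables has no $O(2^{t^{1-\xi}})$-time algorithm for any $\xi>0$. Under it, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which all $k$-vertex subgraphs have density $o(1)$~\cite[Theorem~1]{man}. To cover randomized algorithms, assume the hypothesis for randomized algorithms.

\begin{proposition}
Under Almost-ETH, for every $\eps>0$, no polynomial-time algorithm achieves footprint $(2-\eps)\,\OPT$, even if it may exceed the link capacities arbitrarily.
\end{proposition}
\begin{proof}
Give each vertex of the graph one slot, and add a switch adjacent to all vertices. Use unit lengths, ample capacities, no chunks, $n=k$ and $b_2=1$. The optimum is $\binom k2$ in the first case and at least $(2-o(1))\binom k2$ in the second.
\end{proof}

\section{The Routing Lemmas}

\begin{lemma}[Interruption Lemma]\label{lem:int}
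Let $Q$ be a random walk that traverses each edge $e$ at most $Kc(e)$ times in expectation. Let $y\ge0$ be lengths and $t>0$ a threshold. Draw $U$ uniformly from $[0,t)$, and interrupt $Q$ just before the first step that would take its $y$-length above $U$. Then the part traversed has $y$-length at most $t$, every walk with $y(Q)\ge t$ is interrupted, and for all $v\in V$,
\[
\Pr[Q\text{ is interrupted at }v]\le\frac{2K\,(c\cdot y)}{t}\,\sigma_y(v).
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. A given traversal of $e$ causes the interruption only if $U$ lies in an interval of length $y(e)$. So the probability is at most $\sum_{e\ni v}Kc(e)y(e)/t$, which equals the stated bound.
\end{proof}

\begin{lemma}[Saturation Lemma]\label{lem:sat}
Given a distribution $p$ and $T>0$, one can compute in polynomial time lengths $y\ge0$ with $c\cdot y\le T$ and the following property. The restriction of $p\otimes p$ to the pairs at distance less than $100$ under $y+\ell$ has a routing with load at most $100c/T$, on paths of $\ell$-length at most $100$.
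\end{lemma}
\begin{proof}
Consider flows $f_R\ge0$ on paths $R$. Maximize $\sum_Rf_R\,(100-\ell(R))$, subject to sending at most $p(u)p(v)$ from $u$ to $v$ and at most $100c(e)/T$ over $e$. The dual minimizes
\[
\frac{100}{T}\,c\cdot y+\sum_{u,v}p(u)p(v)\,\omega_{uv}
\]
over $y,\omega\ge0$, subject to $\omega_{uv}+y(R)+\ell(R)\ge100$ for every path $R$ from $u$ to $v$. With distance variables, the dual has polynomial size.

The optimum is at most $100$, so an optimal $y$ has $c\cdot y\le T$. A pair at distance less than $100$ has $\omega_{uv}>0$. By complementary slackness, an optimal flow routes its whole demand. An optimal flow uses no path with $\ell(R)>100$.
\end{proof}

\begin{lemma}[Separation Lemma]\label{lem:sep}
Let $\mathcal K$ be an explicitly given nonempty polytope whose points $\xi$ have a distribution $x$ as a component. Let $A(\xi,D)$ be an explicitly given function that is affine in $\xi$ and affine in the price $D$. Given a distribution $p$ and $t>0$, one can find in polynomial time one of the following:
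\begin{enumerate}[(i)]
\item a point $\xi\in\mathcal K$ with $\|x-p\|_1\le t$ and $A(\xi,D)\le0$ for every price $D$;
\item a price $D$ and a function $\phi:V\to[-1,1]$ such that every $\xi\in\mathcal K$ satisfies $A(\xi,D)>0$ or $\phi\cdot(x-p)>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the zero-sum game in which the minimizer picks $\xi$, the maximizer picks $\theta\in[0,1]$, $D$ and $\phi$, and the payoff is
\[
\theta A(\xi,D)+(1-\theta)\bigl(\phi\cdot(x-p)-t\bigr).
\]
The payoff is affine in $\xi$ and affine in $(\theta,\theta D,(1-\theta)\phi)$. The latter ranges over a polytope of polynomial description, so linear programming gives optimal strategies for both players. If the value is at most zero, the strategy of the minimizer satisfies (i). Otherwise the strategy of the maximizer satisfies (ii).
\end{proof}

\begin{lemma}[Grouping Lemma]\label{lem:group}
Let $k\ge1$ be an integer and let $U\subseteq V$ with $|U|\ge2k$. Suppose that every cut splitting $U$ has $\hat c$-capacity at least $1$. One can compute in polynomial time a set $Z\subseteq U$ and a demand $m$ on $U\times Z$ such that
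\[
\sum_zm(u,z)=1\quad(u\in U),\qquad\sum_um(u,z)\ge k\quad(z\in Z),
\]
and $m$ has a routing with load at most $32k^2\hat c$.
\end{lemma}
\begin{proof}
We first find a doubly stochastic matrix $a$ on $U$, with entries at most $1/(2k)$, that can be routed with load at most $4k\hat c$. This is a linear program. By duality it is feasible if, for all lengths $w\ge0$, some such matrix can be routed at $w$-cost at most $4k\,\hat c\cdot w$.

The cut relaxation of the Steiner tree problem has integrality gap at most two~\cite{gw}, so some tree spanning $U$ has $w$-length at most $2\,\hat c\cdot w$. Hence $U$ has a cyclic order of length at most $4\,\hat c\cdot w$. Let each $u$ send $1/(2k)$ to itself and to each of its $2k-1$ successors along this tour. Every segment of the tour carries less than $k$, so the linear program is feasible.

Give every $v\in U$ a supply $r(v)=1$, and scan the vertices $z\in U$ once. If currently $\sum_va(z,v)r(v)\ge1/2$, add $z$ to $Z$ and move $m_0(v,z)=2k\,a(z,v)\,r(v)\le r(v)$ from the supply of each $v$ to $z$. Each $z\in Z$ receives at least $k$, and $m_0$ can be routed with load at most $8k^2\hat c$.

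It remains to deliver the final supplies $r$. A vertex of $Z$ delivers its supply to itself. Supplies only decrease, so every $u\notin Z$ has $\sum_va(u,v)(1-r(v))>1/2$. It can therefore distribute $r(u)$ by sending at most $2a(u,v)(1-r(v))$ to each $v$. These transfers cause load at most $8k\hat c$.

A vertex $v$ receives at most $2(1-r(v))=2\sum_zm_0(v,z)$. It forwards this amount to $Z$ in proportion to $m_0(v,\cdot)$, with total load at most $16k^2\hat c$. Let $m(u,z)$ be the part of the original supply of $u$ that ends at $z$. The three loads add up to at most $32k^2\hat c$.
\end{proof}

\section{Related Work}

The virtual cluster abstraction is due to Ballani et al.~\cite{oktopus}. Fuerst, Pacut and Schmid~\cite{fps} added replica selection. Their later work, partly with Costa, classifies variants on datacenter topologies as polynomial or NP-hard~\cite{icnp,tcs}. Our access network follows the flow formulations used in that line of work. Without chunks, clusters can be embedded optimally in trees by dynamic programming~\cite{dkps}. The variant in which all traffic passes through one virtual switch reduces to minimum-cost flows~\cite{stars}. That switch can be a bottleneck which a clique does not have. Hardness results for general virtual networks appear in~\cite{dkps,rs}.

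The closest algorithmic result is by Bansal, Lee, Nagarajan and Zafer~\cite{blnz}. They obtain a polylogarithmic approximation for complete-graph workloads in general networks using R\"acke's tree decompositions~\cite{racke}, and they also treat online sequences of workloads. For the link congestion of a single uniform clique with splittable routing, Theorem~\ref{thm:thin} replaces the polylogarithmic factor by a constant, and Theorem~\ref{thm:main} replaces it by $1+\eps$ up to the additive term. Both also allow replica selection.

Several of our tools are classical. Learning an unknown distribution from functions that distinguish it from an estimate is the method of~\cite{ttv,hr}. Quasi-polynomial enumeration for bilinear problems appears, for example, in~\cite{barman}. Sets that can route a product demand were studied by Chekuri, Khanna and Shepherd~\cite{cks}, and the Saturation Lemma plays a role similar to that of hop-constrained expander decompositions~\cite{hrg}. Lemma~\ref{lem:detour} is a form of Valiant's routing through random intermediate vertices~\cite{valiant}. Bounding pairwise distances through a center is standard in compact location problems~\cite{krumke}. Theorem~\ref{thm:thin} uses the bit-by-bit rounding of~\cite{lsv}, with losses that are summable over scales as in Feige's work on fair allocation~\cite{feige}. To our knowledge, the new ingredients are the sampling of distinguishing functions from dual prices and the use of guides to pay for the expensive guesses.

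\section{Summary and Conclusion}

With a splittable inter-connect and at most one chunk per node, a feasible virtual cluster can be embedded in any undirected network with $1+\eps$ times the link capacities, plus essentially the traffic of one node, at a constant multiple of the optimal footprint. For arbitrary capacities, congestion alone can be approximated within a constant factor.

We have not optimized the constants, and the exponent of the running time is far too large for practical use. It remains open whether footprint $(2+\eps)\,\OPT$ is attainable in general networks, whether Theorem~\ref{thm:thin} can also bound the footprint, and what is possible when every pair of nodes must use a single path.

\end{document}
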